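\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,square]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\bm{1}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\hPsi}{\widehat{\bm{\Psi}}}

\begin{document}

\title{A Short Consistency Proof for Selecting the Number of Communities in Weighted Degree-Corrected Stochastic Block Models}
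\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Liu and Li that stepwise variance profile scaling, run with SCORE, consistently selects the number of communities in a weighted degree-corrected stochastic block model. The probabilistic part rests on one moment inequality, which we prove by counting walks. It yields the sharp bound $2+o(1)$ for the normalized noise, entrywise control of the eigenvectors, and concentration of the degrees. The rest of the proof is deterministic and elementary. In particular, the Nonsplitting Property of SCORE is not needed, because it is enough to show that no estimated community is small. The theorem is obtained under its original assumptions.
\end{abstract}

\section{INTRODUCTION}
\label{sec:intro}

Most community detection algorithms take the number of communities $K$ as an input, so in practice $K$ has to be estimated first. For weighted networks, \citet{LL} proposed an estimator called Stepwise Variance Profile Scaling (SVPS), which requires a model only for the means and variances of the weights. For each candidate $m=1,2,\ldots$, it clusters the nodes into $m$ groups, fits a degree-corrected stochastic block model (DCSBM), and normalizes the adjacency matrix so that the fitted variances form a doubly stochastic matrix. The test statistic $T_{n,m}$ is the $(m+1)$-th singular value of the normalized matrix. Their main theorem says that, with SCORE \citep{Jin} as the clustering method, $T_{n,K}\le 2+o_P(1)$, while $T_{n,m}$ diverges for $m<K$.

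The original proof draws on several substantial results. The constant $2$ comes from a norm bound of \citet{LHY}, applied after truncation. The scaling factors are controlled by the stability theory of \citet{Landa}. The clusters are handled by the Nonsplitting Property (NSP) of \citet{JKLW}, which says that SCORE keeps each true community in one piece for every $m\le K$. Extending the NSP to weighted networks requires, in turn, the eigenspace perturbation theorem of \citet{AFWZ}, spectral lemmas of \citet{JKL}, and vector and matrix Bernstein inequalities.

The proof in this paper invokes none of these results. It rests on three observations.
\begin{enumerate}
\item \emph{One moment bound controls all the randomness.} For a normalized noise matrix $\bX$, we bound the $p$-th moment of a coordinate of $\bX^t\bm v$. The case $p=1$ gives the constant $2$, and large $p$ gives the entrywise estimates. The Bernstein condition enters the count directly, so there is no truncation.
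\item \emph{Population eigenvectors are unnecessary.} We compare an eigenvector $\bm u$ of the adjacency matrix, with eigenvalue $\lambda$, to $\bM\bm u/\lambda$, where $\bM$ is the mean matrix. This vector already has the exact block form that SCORE uses. No gaps between signal eigenvalues and no aligning rotations are involved.
\item \emph{Underfitting requires only large clusters.} The fitted variances have the right order as soon as each cluster contains a constant fraction of the nodes. For SCORE this follows from moving a single $k$-means center.
\end{enumerate}
Apart from Markov's inequality and two textbook inequalities for singular values, everything we use is proved below.

\subsection{Related Work}

The DCSBM is due to \citet{KN}. The weighted model, the procedure and the two theorems of Section~\ref{sec:theory} are due to \citet{LL}, who build on the stepwise fitting of \citet{JKLW} and on the use of matrix scaling for rank estimation by \citet{LZK}. Our contribution is the proof. Its last step, a pair of singular value comparisons, is the same as theirs. Other recent ways to estimate $K$ are studied by \citet{OCO} and \citet{WDZLT}. We are not aware of another proof of the consistency of SVPS.

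Our moment bound belongs to the trace method of \citet{FK} and \citet{Vu}, in which ambiguous returns of a walk are charged to its atypical steps. The closest form of that argument is in \citet{HKPX}, who classify steps much as we do, bound the cost of each step separately, and pay for ambiguous returns in advance. We implement the charging with an explicit potential, which also accommodates several walks with a common starting point. Bounding high moments of $\bX^t\bm v$ and summing a Neumann series is an approach to entrywise eigenvector analysis that goes back to \citet{EKYY}; it was developed for block models by \citet{EBW} and \citet{MSC}.

Lemma~\ref{lem:scaling} is a special case of the estimates of \citet{Landa}. Like his proof, our short one compares the extreme ratios of two scalings, an idea of \citet{Sinkhorn}. Relocating one center is the usual move in local search for $k$-means \citep{Kanungo}.

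\subsection{Organization of the Paper}

Sections~\ref{sec:model} and~\ref{sec:method} recall the model and the procedure. Section~\ref{sec:theory} states the assumptions and the theorems, and Section~\ref{sec:discussion} comments on the scope of the argument. Appendix~\ref{app:lemmas} contains the supporting lemmas, Appendix~\ref{app:main} deduces the theorems, and Appendix~\ref{app:score} proves the lemma on SCORE.

\section{WEIGHTED DEGREE-CORRECTED STOCHASTIC BLOCK MODELS}
\label{sec:model}

The node set $[n]$ is partitioned into communities $\N_1,\ldots,\N_K$, and $\phi(i)$ denotes the label of node $i$. The adjacency matrix $\bA$ is symmetric, and its entries on and above the diagonal are independent, with
\[
\E A_{ij}=M_{ij}=\theta_i\theta_jB_{\phi(i)\phi(j)},
\qquad
\operatorname{var}(A_{ij})=V_{ij}=\nu(M_{ij}).
\]
Here $\theta_1,\ldots,\theta_n>0$, the $K\times K$ matrix $\bB$ is symmetric, and the variance function $\nu$ is known. Let $\bm\theta_k\in\mathbb R^n$ have entries $\theta_i$ on $\N_k$ and $0$ elsewhere, and put $\bm Z=[\bm\theta_1,\ldots,\bm\theta_K]$. Then $\bM=\bm Z\bB\bm Z^\top$. The noise matrix is $\bE=\bA-\bM$.

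We write $\|\cdot\|$ for the Euclidean and operator norms, $\one_S$ for the indicator vector of $S\subseteq[n]$, and $\one=\one_{[n]}$. Eigenvalues $\lambda_k(\cdot)$ of a symmetric matrix are listed by decreasing absolute value, so $\sigma_k(\cdot)=|\lambda_k(\cdot)|$ is the $k$-th singular value.

\section{METHODOLOGY}
\label{sec:method}

We describe step $m$ of SVPS and suppress the dependence on $m$ where possible.

\subsection{Stepwise Weighted DCSBM Fitting}

Let $\bm u_1,\ldots,\bm u_m$ be orthonormal eigenvectors of $\bA$ for $\lambda_1(\bA),\ldots,\lambda_m(\bA)$, with signs and ties resolved arbitrarily. SCORE represents node $i$ by the point
\begin{equation}
\label{eq:points}
\bm r_i=\bigl(u_1(i),\ldots,u_m(i)\bigr)\big/u_1(i)\in\mathbb R^m .
\end{equation}
The first coordinate always equals $1$. It is usually dropped, but keeping it does not affect the clustering. The estimated communities $S_1,\ldots,S_m$ are given by $k$-means, that is, by a minimizer of
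\begin{equation}
\label{eq:kmeans}
\sum_{k=1}^m\sum_{i\in S_k}\|\bm r_i-\bm z_k\|^2
\end{equation}
over partitions of $[n]$ and centers $\bm z_1,\ldots,\bm z_m$. Allowing empty parts does not change the minimum. The fitted means and variances are, for $i\in S_k$ and $j\in S_l$,
\begin{equation}
\label{eq:Mhat}
\widehat M_{ij}
=\frac{(\bA\one)_i}{\one_{S_k}^\top\bA\one}\cdot
\frac{(\bA\one)_j}{\one_{S_l}^\top\bA\one}\cdot
\one_{S_k}^\top\bA\one_{S_l},
\qquad
\widehat V_{ij}=\nu(\widehat M_{ij}).
\end{equation}

\subsection{Variance Profile Scaling and Spectral Statistic}

A symmetric matrix $\bW$ with positive entries has a unique \emph{scaling vector}, meaning a positive vector $\bm x$ with $x_i(\bW\bm x)_i=1$ for all $i$ \citep{Sinkhorn}. Indeed, these equations say that $(\log x_i)_i$ is a critical point of the strictly convex, coercive function $\bm y\mapsto\frac12\sum_{i,j}W_{ij}e^{y_i+y_j}-\sum_i y_i$.

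Let $\bm\psi$ and $\hat{\bm\psi}$ be the scaling vectors of $\bV$ and $\widehat{\bV}$, and set $\bPsi=\diag(\bm\psi)$ and $\hPsi=\diag(\hat{\bm\psi})$. For a fixed $\epsilon>0$, the statistic and the estimator are
\[
T_{n,m}=\sigma_{m+1}\bigl(\hPsi^{1/2}\bA\hPsi^{1/2}\bigr),
\qquad
\widehat K=\min\{m:T_{n,m}<2+\epsilon\}.
\]
Our proof also shows that, with probability tending to one, all of these steps are well defined for every $m\le K$.

\section{MAIN RESULTS}
\label{sec:theory}

\subsection{Assumptions}

The following is Assumption 1 of \citet{LL}. We write $\theta_{\min}$ and $\theta_{\max}$ for the smallest and largest $\theta_i$.

\begin{assumption}
\label{ass}
There is a constant $c_0>0$ for which the following hold.
\begin{itemize}
\item{} [Fixed rank] $K$ does not depend on $n$.
\item{} [Balancedness] $\min_k|\N_k|\ge c_0n$ and $\theta_{\min}\ge c_0\theta_{\max}$.
\item{} [Sparseness] $(\log^3n)/\sqrt n\le\theta_{\min}\le\theta_{\max}\le1/c_0$.
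\item{} [Community connectivity] $\bB$ is fixed, $B_{kk}=1$, $c_0\le B_{kl}\le1$, $\lambda_1(\bB)>|\lambda_2(\bB)|$, and $|\lambda_K(\bB)|\ge c_0$.
\item{} [Variance-mean function] $\nu$ is $1/c_0$-Lipschitz, and $c_0\mu\le\nu(\mu)\le\mu/c_0$.
\item{} [Bernstein condition] With $R$ depending only on $c_0$, $\E|E_{ij}|^q\le\frac{q!}{2}R^{q-2}V_{ij}$ for all $i,j$ and all integers $q\ge2$.
\end{itemize}
\end{assumption}

\subsection{Consistency}

The next two statements are Theorems 4.1 and 4.2 of \citet{LL}. In the second, we also record the rate of divergence.

\begin{theorem}[Null Case]
\label{thm:null}
Under Assumption~\ref{ass}, SVPS with SCORE satisfies $T_{n,K}\le2+o_P(1)$ as $n\to\infty$.
\end{theorem}

\begin{theorem}[Underfitting Case]
\label{thm:under}
Under Assumption~\ref{ass}, SVPS with SCORE satisfies $T_{n,m}\to\infty$ in probability for each $m<K$. More precisely, $\P(T_{n,m}\ge c\,\theta_{\min}\sqrt n)\to1$ for some $c>0$ depending only on $c_0$.
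\end{theorem}

Together they give $\P(\widehat K=K)\to1$ for every fixed $\epsilon>0$.

\section{DISCUSSION}
\label{sec:discussion}

The argument gives slightly more than is stated. The lower bound on $\theta_{\min}$ is used only to choose the integer $L$ in \eqref{eq:L}. Both theorems therefore remain true if that bound is relaxed to $\theta_{\min}\sqrt n/\log^2n\to\infty$; we do not claim that this is optimal. Moreover, the proof of Theorem~\ref{thm:under} applies to any clustering method whose clusters each contain a constant fraction of the nodes.

We bypass the NSP for $m<K$ and do not reprove it. That property remains of independent interest, and \citet{JKLW} establish it for binary networks with severe degree heterogeneity and weak signals. Our proof, like the theorem it establishes, is confined to balanced models.

\appendix

\section{SUPPORTING LEMMAS}
\label{app:lemmas}

From now on Assumption~\ref{ass} holds and $n$ is large. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $c_0$ (note that $K\le1/c_0$). Every $o(\cdot)$ bound is deterministic and uniform in the node indices. We use the standard inequalities
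\begin{equation}
\label{eq:weyl}
|\sigma_k(\bm G)-\sigma_k(\bm H)|\le\|\bm G-\bm H\|,
\qquad
\sigma_k(\bm\Delta\bm G\bm\Delta)\ge\sigma_k(\bm G)\min_i\Delta_{ii}^2,
\end{equation}
valid for square matrices $\bm G,\bm H$ and diagonal $\bm\Delta$.

Put $D=n\theta_{\min}^2$, so that $\log^6n\le D\lesssim n$. The columns of $\bm Z$ are orthogonal and have squared norm at least $c_0D$. Hence
\begin{equation}
\label{eq:orders}
M_{ij}\asymp V_{ij}\asymp D/n,
\qquad
c_0^2D\le\sigma_K(\bM)\le\|\bM\|\lesssim D .
\end{equation}
Fix an even integer $L=L_n$, for example $L=2\lceil\log^{5/4}n\rceil$, such that
\begin{equation}
\label{eq:L}
\log n=o(L)\qquad\text{and}\qquad L^4=o(D).
\end{equation}

\begin{lemma}[Matrix scaling]
\label{lem:scaling}
Let $\bW$ be symmetric with $W_{ij}\asymp D/n$, and let $\bm x$ be its scaling vector. Then $x_i\asymp D^{-1/2}$; in particular, $\psi_i\asymp D^{-1/2}$. If $W_{ij}=(1+o(1))V_{ij}$, then $x_i=(1+o(1))\psi_i$.
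\end{lemma}

\begin{proof}
Let a bar denote the average of the entries of a vector. We have $1=x_i(\bW\bm x)_i\asymp Dx_i\bar x$. Averaging over $i$ gives $\bar x\asymp D^{-1/2}$, and the first claim follows.

For the second claim, put $y_i=x_i/\psi_i\asymp1$ and $\bm P=\bPsi\bV\bPsi$. Then
\begin{equation}
\label{eq:ratio}
y_i(\bm P\bm y)_i=x_i(\bV\bm x)_i=1+o(1).
\end{equation}
The rows of $\bm P$ sum to $1$, and $P_{ij}\ge c/n$ for a constant $c\in(0,1)$. So $(\bm P\bm y)_i-c\bar y$ lies between $(1-c)y_{\min}$ and $(1-c)y_{\max}$. Applying \eqref{eq:ratio} at the largest and at the smallest entry of $\bm y$ gives
\[
y_{\max}\bigl(c\bar y+(1-c)y_{\min}\bigr)\le1+o(1),
\qquad
y_{\min}\bigl(c\bar y+(1-c)y_{\max}\bigr)\ge1-o(1).
\]
Subtracting, we get $y_{\max}-y_{\min}=o(1)$. Thus $(\bm P\bm y)_i=y_i+o(1)$, and \eqref{eq:ratio} becomes $y_i^2=1+o(1)$.
\end{proof}

The next lemma is the source of every probabilistic estimate in the paper.

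\begin{lemma}[Moment bound]
\label{lem:moment}
Let $\bX$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with variances $s_{ij}$. Suppose that, for all $i,j$ and all integers $q\ge2$,
\[
\sum_{j'}s_{ij'}\le1,\qquad s_{ij}\le s,\qquad \E|X_{ij}|^q\le\frac{q!}{2}\,b^{q-2}s_{ij}.
\]
Let $p,t$ be positive integers and put $\ell=pt$. Then, for every $i$ and every fixed $\bm v$ with $\|\bm v\|_\infty\le1$,
\[
\Bigl|\E\bigl[\bigl((\bX^t\bm v)_i\bigr)^p\bigr]\Bigr|
\le \ell^{\,p-1}\bigl(2+2\ell^2b+\ell^3s\bigr)^{\ell}.
\]
\end{lemma}

\begin{proof}
Expand the power as a sum over $p$-tuples of $t$-step walks on $[n]$ starting at $i$. View each tuple as the \emph{tour} of one walker, who jumps back to $i$ between consecutive walks. A tour has $\ell$ steps and $p-1$ jumps. Each step uses an edge, which is an unordered pair of nodes and may be a loop. Jumps use no edge.

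Give a step along the edge $e$ the weight $s_e$ if it is the first use of $e$, the weight $1$ if it is the second, and the weight $qb$ if it is the $q$-th use with $q\ge3$. Jumps have weight $1$, and the weight of a tour is the product of the weights of its moves. An edge used $q\ge2$ times contributes $\frac{q!}{2}b^{q-2}s_e\ge|\E X_e^q|$ to this product. An edge used once contributes $s_e\ge0=|\E X_e|$. By independence, it suffices to bound the total weight of all tours.

At any moment of a tour, call an edge \emph{open} if it has been used exactly once so far. Let $h(x)$ be the number of open edges at node $x$, with a loop counted twice, plus $1$ if the walker is at $x$. Define the potential
\[
\Phi=\sum_x\max\{h(x)-2,\,0\}.
\]
Multiply the weight of each move by $\ell^{\Delta\Phi}$, where $\Delta\Phi$ is the change in $\Phi$ that the move causes, and call the result its \emph{adjusted} weight. The potential starts at $0$ and is never negative, so this adjustment cannot decrease the weight of a tour.

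Fix the history of a tour before one of its steps, with the walker at $x$, and consider all choices of the next node $y$. A first use of $\{x,y\}$ adds $2$ to $h(y)$. A second use subtracts $2$ from $h(x)$. A later use transfers one unit from $h(x)$ to $h(y)$. No other value of $h$ changes, and these rules also hold when $y=x$. This gives the following upper bounds, where weights are summed over all $y$ of the given type.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lccc}
\hline
Type of step & $\Delta\Phi$ & Weight & Adjusted weight\\
\hline
First use, $y$ not yet visited & $0$ & $1$ & $1$\\
First use, $y$ already visited & $2$ & $\ell s$ & $\ell^3s$\\
Second use, exactly one open edge at $x$ & $0$ & $1$ & $1$\\
Second use, several open edges at $x$ & $-1$ & $\ell$ & $1$\\
Third or later use & $1$ & $2\ell b$ & $2\ell^2b$\\
\hline
\end{tabular}
\end{center}
In the first row, $h(y)$ goes from $0$ to $2$, and $\sum_ys_{xy}\le1$. In the second, at most $\ell$ nodes have been visited. In the fourth, $h(x)\ge3$ before the step, and at most $\ell$ edges are open. In the fifth, an edge with $q_e\ge2$ previous uses has weight $(q_e+1)b\le2q_eb$, and $\sum_eq_e\le\ell$.

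The history allows at most one of the third and fourth rows. So, whatever the history, the adjusted weights of the possible next steps sum to at most $2+2\ell^2b+\ell^3s$. A jump transfers one unit of $h$, so its adjusted weight is at most $\ell$. Summing over the moves one at a time, from last to first, proves the lemma.
\end{proof}

\begin{lemma}[Noise bounds]
\label{lem:noise}
There are a constant $C$, depending only on $c_0$, and an event $\G$ of probability $1-O(1/n)$ on which
\begin{equation}
\label{eq:norm}
\|\bPsi^{1/2}\bE\bPsi^{1/2}\|\le2+o(1),\qquad\|\bE\|\le C\sqrt D,
\end{equation}
and
\begin{equation}
\label{eq:powers}
\|\bE^t\bm v\|_\infty\le L\,(C\sqrt D)^t\,\|\bm v\|_\infty
\quad\text{for all $t\ge1$ and all }\bm v\in\{\one\}\cup\operatorname{span}(\bm\theta_1,\ldots,\bm\theta_K).
\end{equation}
\end{lemma}

\begin{proof}
Let $\bX$ be either $\bPsi^{1/2}\bE\bPsi^{1/2}$ or $\bE/(C_1\sqrt D)$, where $C_1$ is a large constant. The row sums of the variances equal $1$ in the first case and are at most $1$ in the second. By \eqref{eq:orders}, Lemma~\ref{lem:scaling} and the Bernstein condition, Lemma~\ref{lem:moment} applies in both cases with $b\lesssim D^{-1/2}$ and $s\lesssim1/n$. By \eqref{eq:L} and $D\lesssim n$,
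\[
\rho:=2+2(3L)^2b+(3L)^3s=2+o(1).
\]
Taking $p=1$, $t=L$ and $\bm v=\one_{\{i\}}$, we obtain $\E\|\bX\|^L\le\sum_i\E(\bX^L)_{ii}\le n\rho^L$. By Markov's inequality, $\|\bX\|\le n^{2/L}\rho=2+o(1)$ with probability at least $1-1/n$. This proves \eqref{eq:norm}.

Now let $\bX=\bE/(C_1\sqrt D)$, and fix $\bm v$ with $\|\bm v\|_\infty=1$. For each $t\le L$, choose an even $p$ with $L\le pt\le3L$. Since $\rho\le3$, Lemma~\ref{lem:moment} and Markov's inequality give
\[
\P\bigl(|(\bX^t\bm v)_i|>3L\cdot6^t\bigr)\le\frac{(3L)^p\,3^{pt}}{(3L)^p\,6^{pt}}\le2^{-L}.
\]
A union bound over $i\le n$ and $t\le L$ costs $nL2^{-L}=O(1/n)$. For $t>L$, the bound $\|\bX\|\le3$ already gives $\|\bX^t\bm v\|_\infty\le3^t\sqrt n\le6^t$.

Apply this to $\one$ and to the $K$ vectors $\bm\theta_k/\|\bm\theta_k\|_\infty$. The latter have disjoint supports, so passing to their span costs a factor of at most $K$. Thus \eqref{eq:powers} holds with $C=18KC_1$.
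\end{proof}

The rest of the paper is deterministic and takes place on $\G$. By \eqref{eq:weyl}, \eqref{eq:orders} and \eqref{eq:norm},
\begin{equation}
\label{eq:signal}
\sigma_k(\bA)\asymp D\qquad\text{for }k=1,\ldots,K.
\end{equation}

\begin{lemma}[Fitted variances]
\label{lem:fit}
On $\G$, let $S_1,\ldots,S_m$ be any partition of $[n]$ with $\min_k|S_k|\gtrsim n$. Then the sums in \eqref{eq:Mhat} are positive and $\widehat V_{ij}\asymp D/n$. If the partition is the true one, then $\widehat V_{ij}=(1+o(1))V_{ij}$.
\end{lemma}

\begin{proof}
For sets $S,S'$ of size $\gtrsim n$, and for every $i$, \eqref{eq:orders}, \eqref{eq:norm} and \eqref{eq:powers} give
\begin{align*}
\one_S^\top\bM\one_{S'}&\asymp nD, & |\one_S^\top\bE\one_{S'}|&\le n\|\bE\|=o(nD),\\
(\bM\one)_i&\asymp D, & |(\bE\one)_i|&\le CL\sqrt D=o(D).
\end{align*}
So replacing $\bA$ by $\bM$ in \eqref{eq:Mhat} changes each sum by a factor $1+o(1)$, and $\widehat M_{ij}\asymp D/n$. For the true partition, the replacement produces
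\[
\frac{\theta_i}{\|\bm\theta_k\|_1}\cdot\frac{\theta_j}{\|\bm\theta_l\|_1}\cdot\|\bm\theta_k\|_1\|\bm\theta_l\|_1B_{kl}=M_{ij},
\]
so $\widehat M_{ij}=(1+o(1))M_{ij}$. Both claims about $\widehat V_{ij}$ now follow, because $\nu(\mu)\asymp\mu$ and $\nu$ is Lipschitz.
\end{proof}

The last lemma takes the place of the NSP. It is proved in Appendix~\ref{app:score}.

\begin{lemma}[Clusters of SCORE]
\label{lem:score}
On $\G$, for each $m\le K$, SCORE is well defined and its clusters satisfy $\min_k|S_k|\gtrsim n$. For $m=K$, they are the true communities up to relabeling.
\end{lemma}

\section{PROOFS OF THE MAIN RESULTS}
\label{app:main}

Since $\P(\G)\to1$, it suffices to argue on $\G$. There, by Lemmas~\ref{lem:score} and~\ref{lem:fit}, $\widehat{\bV}$ has positive entries and $T_{n,m}$ is well defined for every $m\le K$.

\subsection{Proof of Theorem~\ref{thm:null}}

Let $m=K$. Lemmas~\ref{lem:score}, \ref{lem:fit} and~\ref{lem:scaling}, applied in that order, give $\hat\psi_i=(1+o(1))\psi_i$. The matrix $\hPsi^{1/2}\bM\hPsi^{1/2}$ has rank $K$. Hence, by \eqref{eq:weyl} and \eqref{eq:norm},
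\[
T_{n,K}\le\|\hPsi^{1/2}\bE\hPsi^{1/2}\|
\le\Bigl(\max_i\frac{\hat\psi_i}{\psi_i}\Bigr)\|\bPsi^{1/2}\bE\bPsi^{1/2}\|
\le2+o(1).
\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{thm:under}}

Let $m<K$. The same three lemmas give $\hat\psi_i\asymp D^{-1/2}$. Hence, by \eqref{eq:weyl} and \eqref{eq:signal},
\[
T_{n,m}\ge\sigma_K\bigl(\hPsi^{1/2}\bA\hPsi^{1/2}\bigr)
\ge\sigma_K(\bA)\min_i\hat\psi_i
\gtrsim\sqrt D=\theta_{\min}\sqrt n\longrightarrow\infty.
\tag*{$\square$}
\]

\section{PROOF OF THE CLUSTERING LEMMA}
\label{app:score}

We first show that the points \eqref{eq:points} are bounded and nearly constant on each community, and then analyze $k$-means.

\subsection{Eigenvectors of the Adjacency Matrix}

\begin{lemma}
\label{lem:points}
On $\G$, for each $m\le K$, the vector $\bm u_1$ has no zero entry, and
\[
\max_{i,j}\|\bm r_i-\bm r_j\|\lesssim1,
\qquad
\eta:=\max_{\phi(i)=\phi(j)}\|\bm r_i-\bm r_j\|=o(1).
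\]
\end{lemma}

\begin{proof}
For $k\le m$, write $\lambda_k=\lambda_k(\bA)$ and $\bm w_k=\bM\bm u_k/\lambda_k$. The rows of $\bM$ have norm $\lesssim D/\sqrt n$, so $\|\bm w_k\|_\infty\lesssim n^{-1/2}$ by \eqref{eq:signal}. The eigenvalue equation reads $(\bm I-\bE/\lambda_k)\bm u_k=\bm w_k$, and $\|\bE\|/|\lambda_k|=o(1)$. Therefore $\bm u_k=\sum_{t\ge0}(\bE/\lambda_k)^t\bm w_k$. The vector $\bm w_k$ lies in the span of $\bm\theta_1,\ldots,\bm\theta_K$, and \eqref{eq:powers} holds simultaneously on this whole span. Thus
\begin{equation}
\label{eq:entrywise}
\|\bm u_k-\bm w_k\|_\infty
\le L\|\bm w_k\|_\infty\sum_{t\ge1}\Bigl(\frac{C\sqrt D}{|\lambda_k|}\Bigr)^t
\lesssim\frac{L}{\sqrt{Dn}}=o(n^{-1/2}).
\end{equation}

Next we bound the denominators in \eqref{eq:points} from below. Let $\bm a$ be the unit vector with entries $|u_1(i)|$. We have just seen that $\|\bm a\|_\infty\lesssim n^{-1/2}$. Hence $\|\bm a\|_1\ge1/\|\bm a\|_\infty\gtrsim\sqrt n$, and so $(\bM\bm a)_i\gtrsim D/\sqrt n$ for every $i$. The numbers
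\[
g_i=(\bM\bm a)_i^2-(\bM\bm u_1)_i^2
\]
are nonnegative, because $\bM$ has positive entries. Since $\|\bM\bm u_1\|\ge\|\bA\|-\|\bE\|\ge\|\bM\|-2\|\bE\|>0$, they satisfy
\[
\sum_ig_i\le\|\bM\|^2-(\|\bM\|-2\|\bE\|)^2=o(D^2).
\]
On each community, $g_i$ is proportional to $\theta_i^2$. Balancedness therefore gives $c_0^3n\,g_i\le\sum_jg_j$, that is, $g_i=o(D^2/n)$. It follows that $|(\bM\bm u_1)_i|\gtrsim D/\sqrt n$, and hence $|w_1(i)|\gtrsim n^{-1/2}$ for every $i$.

Together with \eqref{eq:entrywise}, this shows that $u_1(i)\ne0$ and
\[
\frac{u_k(i)}{u_1(i)}=\frac{w_k(i)}{w_1(i)}+o(1).
\]
The ratio on the right is bounded. It depends on $i$ only through $\phi(i)$, because the factor $\theta_i$ cancels.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:score}}

The case $m=1$ is trivial, so let $2\le m\le K$. Take a minimizer of \eqref{eq:kmeans}, and call $\|\bm r_i-\bm z_l\|^2$ the cost of a node $i\in S_l$. Fix a cluster index $k$.

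\paragraph{Some community is far from all centers other than $\bm z_k$.}
Choose a unit vector $\bm x\in\mathbb R^m$ orthogonal to the $m-1$ centers $\bm z_l$ with $l\ne k$. Since $\bm u_1,\ldots,\bm u_m$ are orthonormal,
\[
\sum_iu_1(i)^2\langle\bm r_i,\bm x\rangle^2=\Bigl\|\sum_{l=1}^mx_l\bm u_l\Bigr\|^2=1=\sum_iu_1(i)^2 .
\]
So some node $j$ has $|\langle\bm r_j,\bm x\rangle|\ge1$, and then $\|\bm r_j-\bm z_l\|\ge1$ for all $l\ne k$. Let $\N$ be the true community of $j$. By the definition of $\eta$,
\begin{equation}
\label{eq:far}
\|\bm r_i-\bm z_l\|\ge1-\eta\qquad\text{for all $i\in\N$ and $l\ne k$.}
\end{equation}

\paragraph{The cluster $S_k$ is large.}
Move the center $\bm z_k$ to $\bm r_j$, and reassign all of $\N$ to cluster $k$. By \eqref{eq:far}, the cost of each node of $\N\setminus S_k$ falls by at least $(1-\eta)^2-\eta^2\ge1/2$. By Lemma~\ref{lem:points}, the cost of each node of $S_k$ rises by at most a constant $C'$. All other costs are unchanged. The total cannot fall, so
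\[
C'|S_k|\ge\tfrac12|\N\setminus S_k|\ge\tfrac12\bigl(c_0n-|S_k|\bigr),
\]
and therefore $|S_k|\gtrsim n$.

\paragraph{Exact recovery for $m=K$.}
The true partition, with one point of each community as its center, has total cost at most $n\eta^2$. So in the original minimizer, some node of $\N$ has cost at most $\eta^2/c_0=o(1)$. By \eqref{eq:far}, this node belongs to $S_k$. Consequently $\|\bm r_i-\bm z_k\|\le\eta+\eta/\sqrt{c_0}<1-\eta$ for all $i\in\N$. A minimizer assigns each node to a nearest center, so \eqref{eq:far} gives $\N\subseteq S_k$. Thus each of the $K$ disjoint clusters contains one of the $K$ communities, and the two partitions coincide. \hfill$\square$

\end{document}
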